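\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\hd}{\mathcal{H}}
\newcommand{\leb}{\mathcal{L}}
\newcommand{\restr}{\llcorner}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\d}{\mathrm d}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\BV}{\mathrm{BV}}
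\newcommand{\seg}[1]{[\![#1]\!]}

\begin{document}

\title{An exact convex lifting for planar branched transport\\ with boundary sources and sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study branched transport with a concave transportation cost in a bounded convex planar domain.
For sources and sinks on the boundary, Dirks and Wirth proved that this problem is equivalent to a convex one up to a single relaxation step, which they conjectured to be tight.
We construct a different convex lifting, indexed by boundary arcs instead of grey values, and prove that it has no gap.
This holds for arbitrary measures on the boundary.
Finitely many interior point masses may be added, each of which doubles the label set.
The predual problem has a maximizer, so that every optimal network has a certificate of optimality, and minimizing sequences of the convex problem recover the optimal network whenever it is unique.
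We also show that the change of lifting is needed: for every nonlinear cost the conjectured equality fails for finitely many sources and sinks on the boundary of a suitable triangle.
\end{abstract}

\section{Introduction}

Branched transport asks for the cheapest way to move a material distribution $\mu_+$ to a distribution $\mu_-$ if carrying the mass $m$ over a unit distance costs $\tau(m)$, where $\tau$ is concave.
Concavity rewards shared routes, and optimal mass fluxes form ramified networks.
The classical model has $\tau(m)=m^\alpha$ \cite{Gi,Xia,MSM}; other choices lead to urban planning and to the Steiner tree problem \cite{BW}.

The same concavity makes the problem nonconvex.
In contrast to Wasserstein transport, Kantorovich potentials no longer suffice to certify that a network is globally optimal.
The usual remedy is to lift the problem to a larger space and to convexify it there.
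This always gives a lower bound, and the question is whether the bound is sharp.
In this work we give a lifting for which it is.

\subsection{Existing convexifications of branched transport-type problems}

Alberti, Bouchitt\'e and Dal Maso \cite{ABD} convexify free discontinuity problems by passing from a function to its subgraph.
Their method was applied to planar branched transport with boundary sources and sinks by Brancolini, Rossmanith and Wirth \cite{BRW} and analysed by Dirks and Wirth \cite{DW}.
Closely related are paired calibrations \cite{LM} and the local convex envelope for minimal partitions \cite{CCP}.
A second approach uses currents with vector coefficients \cite{MM,BO}.
Lohmann, Schmitzer and Wirth \cite{LSW} showed that calibrations always exist for the resulting multi-material problem, but these certify the relaxed problem rather than the original one.

Such relaxations can fail.
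For the Steiner cost the regular pentagon admits no calibration, as shown by Bonafini \cite{Bo} and by Carioni and Pluda \cite{CPl}.
Recently Carioni and Patrini \cite{CPa} proved that the subgraph lifting of the Mumford--Shah functional has a gap; their argument uses the Dirichlet energy of the crack tip.

On finite graphs there are exact methods based on dynamic programming.
Erickson, Monma and Veinott \cite{EMV} extended the Dreyfus--Wagner recursion \cite{DrW} to concave costs and observed that only intervals of terminals are needed if these lie on one face of a planar graph.
Provan \cite{Pr} used this to approximate Euclidean Steiner trees for points in convex position.
Martin, Rardin and Campbell \cite{MRC} showed how finite dynamic programs become linear programs.
These ideas are the starting point of our construction.
To our knowledge no exact convex duality was available in the setting of \cite{DW}, where the data may be diffuse and optimal fluxes may branch infinitely often or not be networks at all.

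\subsection{Contributions of our work}

Let $\Omega\subset\R^2$ be bounded, open and convex, and let $\mu=\mu_+-\mu_-$ be supported on $\partial\Omega$.
Admissible fluxes $\F\in\A_\F$ are then rotated gradients of images $u\in\A_u$.
Each image is represented by the characteristic function $1_u$ of its subgraph, and these functions are relaxed to a convex set $\C$.
The main theoretical result of \cite[Thm.\,2.1--2.3]{DW} is the chain
\begin{equation}\label{eq:old}
\min_{\F\in\A_\F}\E(\F)=\min_{u\in\A_u}\tilde\E(u)=\min_{u\in\A_u}\G(1_u)\ \geq\ \min_{v\in\C}\G(v)=\sup_{\phi}\mathcal D(\phi),
\end{equation}
where $\mathcal D$ is the predual objective.
The remaining inequality is conjectured there to be an equality.
We replace the last two problems by another convex pair and obtain
\begin{equation}\label{eq:new}
\min_{\F\in\A_\F}\E(\F)\ =\ \inf_{(\sigma,\kappa)\in\A_\sigma}\Rc(\sigma,\kappa)=\max_{W\in\W}W(z_0).
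\end{equation}
Here $W$ is a function of a point $x\in\overline\Omega$ and a boundary arc $I$, and $z_0$ consists of a base point and the whole boundary.
Apart from boundary conditions, $\W$ is defined by
\[
|W(x,I)-W(y,I)|\leq\tau(|\mu(I)|)\,|x-y|,\qquad W(x,I\cup I')\leq W(x,I)+W(x,I')
\]
for adjacent arcs $I,I'$.
In detail, our results are the following.
\begin{itemize}
\item
We prove \eqref{eq:new} for every concave transportation cost, possibly discontinuous at $0$, and for arbitrary measures on $\partial\Omega$ (Theorem~\ref{thm:exact}).
We also allow $k<\infty$ interior point masses, in which case $W$ has $2^k$ components.
In particular, a flux is optimal if and only if it is calibrated by some $W\in\W$.
\item
A linear projection maps the lifted variables to admissible fluxes.
Along minimizing sequences, all its cluster points lie in the closed convex hull of the optimal fluxes (Theorem~\ref{thm:recovery}).
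For $N$ point masses on $\partial\Omega$ the lifted problem reduces to $N(N+1)/2$ coupled planar fluxes and has a minimizer (Proposition~\ref{prop:finite}).
\item
The inequality in \eqref{eq:old} is an equality for all convex domains and all boundary data if and only if $\tau$ is linear (Theorem~\ref{thm:gap}).
Thus the failure known for the Steiner cost also occurs for $m^\alpha$ with any $\alpha\in(0,1)$ and for every urban planning cost.
\end{itemize}
The first two items are the subject of Section~\ref{sec:lifting}, the third of Section~\ref{sec:gap}.

\subsection{Preliminaries}

We write $\M$ and $\M_+$ for finite and for nonnegative finite Radon measures, $\|\cdot\|$ for their total variation, $\#$ for the pushforward, and $\perp$ for the counterclockwise rotation by $\pi/2$.
The unit flux along the segment from $x$ to $y$ is $\seg{x,y}$, so that $\dive\seg{x,y}=\delta_x-\delta_y$.
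For $\BV$ functions we follow \cite{AFP} and do not distinguish a function from its inner trace.

Throughout, $\Omega\subset\R^2$ is bounded, open and convex with outer normal $n$.
The \emph{transportation cost} $\tau:[0,\infty)\to[0,\infty)$ is nondecreasing, concave and lower semi-continuous with $\tau(0)=0$ and $\tau\not\equiv0$.
For $0\neq\mu\in\M(\overline\Omega)$ with $\mu(\overline\Omega)=0$ we set
$\A_\F=\{\F\in\M(\overline\Omega;\R^2)\,|\,\dive\F=\mu\text{ in }\R^2\}$.
We use three known results.
\begin{enumerate}
\item[(P1)]
The branched transport cost $\E$ is sequentially weakly-* lower semi-continuous on $\A_\F$.
If a flux whose divergence is a measure is written as $\F=f\hd^1\restr\Sigma+\F^d$, with $\Sigma$ countably rectifiable and $\F^d$ not charging rectifiable sets, then
\[
\E(\F)=\int_\Sigma\tau(|f|)\,\d\hd^1+\tau'(0)\|\F^d\|\qquad(\infty\cdot0=0);
\]
see \cite{BW}, in particular Prop.\,2.32 there. Hence $\E$ is subadditive.
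\item[(P2)]
Let $\mu$ be supported on $\partial\Omega$, and let $u_0:\partial\Omega\to\R$ have counterclockwise derivative $\mu$. Then
$u\mapsto\F_u=Du^\perp\restr\Omega+(u_0-u)n^\perp\hd^1\restr\partial\Omega$
is a bijection from $\A_u=\BV(\Omega)$ onto $\A_\F$, and
\begin{gather*}
\E(\F_u)=\tilde\E(u)=J(u;\Omega)+\int_{\partial\Omega}\tau(|u-u_0|)\,\d\hd^1,\\
\text{where}\quad J(u;A)=\int_{A\cap S_u}\tau(|[u]|)\,\d\hd^1+\tau'(0)|Du|(A\setminus S_u);
\end{gather*}
see \cite[Lem.\,3.1.3]{BRW} and \cite[Thm.\,2.1]{DW}.
There, images are extended to a neighbourhood $V$ of $\overline\Omega$ by the value of $u_0$ at the nearest boundary point, so that $\tilde\E(u)=J(u;\overline\Omega)$.
\item[(P3)]
Call a finitely valued $\BV$ function \emph{polygonal} if its jump set is essentially contained in finitely many lines.
If $D$ is a bounded Lipschitz domain, $X\subset\R$ is finite and $u\in\BV(D;X)$, there are polygonal $u_j\in\BV(D;X)$ with $u_j\to u$ in $L^1$ and
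$\int_{S_{u_j}}h(u_j^+,u_j^-)\,\d\hd^1\to\int_{S_u}h(u^+,u^-)\,\d\hd^1$ for every symmetric $h:X^2\to[0,\infty)$ \cite{BCG}.
\end{enumerate}

\section{Lifting of the branched transport cost to boundary arcs}\label{sec:lifting}

We first define the lifted problem and its predual.
We then show that finite combinations of a few elementary operations come arbitrarily close to the optimal cost, and we deduce exactness.
In this section we assume that
\begin{equation}\label{eq:H}
\mu\text{ is concentrated on }\partial\Omega\cup Y\text{ for a finite, possibly empty set }Y\subset\Omega.
\end{equation}

\subsection{The lifted problem and its predual}

Fix $x_0\in\partial\Omega$ with $\mu(\{x_0\})=0$, and let $u_0(x)$ be the $\mu$-measure of the counterclockwise arc $[x_0,x)$.
Fill in the jumps of the graph of $u_0$ by vertical segments and parameterize it with constant speed.
This gives Lipschitz maps $\gamma:[0,1]\to\partial\Omega$ and $g:[0,1]\to\R$.
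The curve $\gamma$ runs once counterclockwise from $x_0$ to $x_0$ and pauses exactly at the atoms of $\mu$, and $\gamma_\#(g'\leb^1)=\mu\restr\partial\Omega$.
For $I=[a,b]\subset[0,1]$ and $s\in\R$ set
\[
\mu_I=\gamma_\#(g'\leb^1\restr I),\qquad
\Sw(I,s)=\gamma_\#\big((g-s)\gamma'\leb^1\restr I\big)=(u_0-s)n^\perp\hd^1\restr\gamma(I).
\]
By (P1) and an integration by parts,
\begin{equation}\label{eq:sweep}
\E(\Sw(I,s))=\int_I\tau(|g-s|)|\gamma'|\,\d t,\qquad
\dive\Sw(I,s)=\mu_I+(g(a)-s)\delta_{\gamma(a)}-(g(b)-s)\delta_{\gamma(b)}.
\end{equation}

\begin{definition}[Labels, states and operations]
The set of \emph{labels} is $L=\{(a,b,S)\,|\,0\leq a\leq b\leq1,\ S\subset Y\}$.
A label $\ell=(a,b,S)$ has \emph{source} $\mu_\ell=\mu_{[a,b]}+\mu\restr S$ and signed \emph{mass} $m(\ell)=g(b)-g(a)+\mu(S)$.
The set of \emph{states} is $Z=\overline\Omega\times L$, and $z_0=(x_0,0,1,Y)$.
An \emph{operation} $o$ has input states, an output state and a flux $\F_o$ according to the following table, in which $a\leq b\leq c$ and $S\cap S'=\emptyset$.
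\[
\begin{array}{l|l|l|l}
\text{type}&\text{inputs}&\text{output}&\F_o\\\hline
\text{creation}&\text{none}&(x,a,a,S),\ S\subset\{x\}&0\\
\text{merger}&(x,a,b,S),\ (x,b,c,S')&(x,a,c,S\cup S')&0\\
\text{forward sweep}&(\gamma(b),a,b,S)&(\gamma(c),a,c,S)&\Sw([b,c],g(a)-\mu(S))\\
\text{backward sweep}&(\gamma(b),b,c,S)&(\gamma(a),a,c,S)&\Sw([a,b],g(c)+\mu(S))\\
\text{move}&(x,\ell)&(y,\ell)&m(\ell)\seg{x,y}
\end{array}
\]
The operations other than moves form a compact parameter space $\Ops$.
For a function $W$ on $Z$ we denote by $BW(o)$ its value at the output of $o$ minus the sum of its values at the inputs.
\end{definition}

The state $(x,\ell)$ means that the part $\mu_\ell$ of the data has been gathered at $x$.
A sweep carries such a bundle along $\partial\Omega$ and absorbs the sources and sinks that it passes.
With $P(x,\ell)=\mu_\ell-m(\ell)\delta_x$ we have $P(z_0)=\mu$, and \eqref{eq:sweep} gives, for all five types,
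\begin{equation}\label{eq:balance}
\dive\F_o=BP(o).
\end{equation}
The density of each $\F_o$ is bounded by $\bar m=\max_L|m|>0$. By concavity of $\tau$,
\begin{equation}\label{eq:coercive}
c_0|m(\ell)|\leq\tau(|m(\ell)|)\quad\text{and}\quad c_0\|\F_o\|\leq\E(\F_o)\qquad\text{for }c_0=\tau(\bar m)/\bar m>0.
\end{equation}
Moreover, $o\mapsto\F_o$ is weakly-* continuous, and $o\mapsto\E(\F_o)$ is bounded and, by Fatou's lemma, lower semi-continuous.

\begin{definition}[Lifted cost functional]
Let $\A_\sigma$ be the set of $(\sigma,\kappa)\in\M(Z;\R^2)\times\M_+(\Ops)$ with $\dive_x\sigma=B^*\kappa-\delta_{z_0}$, that is,
\begin{equation}\label{eq:constraint}
\int_Z\nabla_xW\cdot\d\sigma+\int_\Ops BW\,\d\kappa=W(z_0)
\end{equation}
for all $W(x,\ell)=\varphi(x)h(\ell)$ with $\varphi\in C^1(\R^2)$ and $h\in C^0(L)$.
With $\pi(x,\ell)=x$, the \emph{lifted cost} and the \emph{projected flux} are
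\[
\Rc(\sigma,\kappa)=\int_Z\tau(|m(\ell)|)\,\d|\sigma|+\int_\Ops\E(\F_o)\,\d\kappa,\qquad
\F_{\sigma,\kappa}=\pi_\#(m\sigma)+\int_\Ops\F_o\,\d\kappa.
\]
\end{definition}

The cost $\tau$ enters only through fixed weights, so $\Rc$ is a convex functional on a convex set.
For fixed $\varphi$, \eqref{eq:constraint} is an identity between finite measures on $L$.
It therefore extends to all bounded Borel functions $h$.

\begin{definition}[Subadditive potentials]
The convex set $\W$ consists of all bounded Borel functions $W:Z\to\R$ with
\[
\mathrm{Lip}\,W(\cdot,\ell)\leq\tau(|m(\ell)|)\quad\forall\ell\in L,\qquad BW(o)\leq\E(\F_o)\quad\forall o\in\Ops.
\]
We call $W\in\W$ a \emph{subadditive calibration} of $\F\in\A_\F$ if $W(z_0)=\E(\F)$.
\end{definition}

\begin{remark}[Relation to classical calibrations]
Let $Y=\emptyset$, and let $f\in C^1(\overline\Omega\times\R)$ satisfy $|\int_{s_1}^{s_2}\nabla_xf\,\d s|\leq\tau(s_2-s_1)$ for all $s_1<s_2$.
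Then $(\nabla_xf^\perp,0)$ is an admissible divergence-free field in the sense of \cite{DW}, and
\[
W(x,a,b)=\int_a^b\big(f(x,g(t))-f(\gamma(t),g(t))\big)g'(t)\,\d t
\]
belongs to $\W$, since $\nabla_xW=\int_{g(a)}^{g(b)}\nabla_xf\,\d s$ and the integrand vanishes for $x=\gamma(t)$.
This potential is additive under mergers. The new freedom lies in requiring only subadditivity.
\end{remark}

\begin{definition}[Scheme]
A \emph{scheme} for $z\in Z$ is a finite tree of operations, defined recursively as an operation with output $z$ together with a scheme for each of its inputs.
A scheme $T$ has flux $\F_T=\sum_{o\in T}\F_o$ and cost $C(T)=\sum_{o\in T}\E(\F_o)$.
\end{definition}

\begin{lemma}[Schemes and projections]\label{lem:basic}\
\begin{enumerate}
\item If $(\sigma,\kappa)\in\A_\sigma$, then $\F_{\sigma,\kappa}\in\A_\F$ and $c_0\|\F_{\sigma,\kappa}\|\leq\Rc(\sigma,\kappa)$.
\item If $T$ is a scheme for $z_0$, then $\E(\F_T)\leq C(T)$, and there is $(\sigma,\kappa)\in\A_\sigma$ with $\F_{\sigma,\kappa}=\F_T$ and $\Rc(\sigma,\kappa)\leq C(T)$.
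\end{enumerate}
\end{lemma}
\begin{proof}
1. Insert $W(x,\ell)=m(\ell)\varphi(x)-\int\varphi\,\d\mu_\ell$ into \eqref{eq:constraint}.
By \eqref{eq:balance} we have $BW(o)=\int\nabla\varphi\cdot\d\F_o$, so $\int\nabla\varphi\cdot\d\F_{\sigma,\kappa}=-\int\varphi\,\d\mu$.
The bound follows from \eqref{eq:coercive}.

2. The first claim is the subadditivity of $\E$.
Let $\sigma$ be the sum of $\seg{x,y}\otimes\delta_\ell$ over the moves in $T$, and let $\kappa$ be the sum of $\delta_o$ over the other operations.
The left-hand side of \eqref{eq:constraint} is then $\sum_{o\in T}BW(o)$, which telescopes to $W(z_0)$.
\end{proof}

\subsection{Approximation of mass fluxes by schemes}

The following two lemmas reduce general fluxes to finite graphs in $\Omega$ without altering $\mu$.
This matters because the optimal cost need not depend continuously on $\mu$ if $\tau$ jumps at $0$.

\begin{lemma}[Quantization]\label{lem:quant}
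Let $D\subset\R^2$ be bounded and open, $u\in\BV(D)$ bounded, $A\subset D$ Borel, and $h>0$.
Set $Q_\xi(s)=h\lfloor s/h+\xi\rfloor$.
There is $\xi\in(0,1)$ with $Q_\xi(u)\in\BV(D)$ and $J(Q_\xi(u);A)\leq J(u;A)$.
\end{lemma}
\begin{proof}
Up to a constant, $u^\xi=Q_\xi(u)$ is a finite sum of the functions $h\chi_{\{u\geq h(j-\xi)\}}$, $j\in\mathbb Z$.
By the coarea formula, $u^\xi\in\BV(D)$ for almost every $\xi$, and the mean of $|Du^\xi|(A\setminus S_u)$ over $\xi$ is at most $|Du|(A\setminus S_u)$.
By Fubini's theorem, for almost every $\xi$ the traces $u^\pm$ avoid the discontinuities of $Q_\xi$ at $\hd^1$-almost every point of $S_u$.
Since all jumps of $u^\xi$ have height at least $h$,
\[
J(u^\xi;A)\leq\int_{A\cap S_u}\tau(|Q_\xi(u^+)-Q_\xi(u^-)|)\,\d\hd^1+\frac{\tau(h)}h|Du^\xi|(A\setminus S_u).
\]
The mean of $|Q_\xi(s)-Q_\xi(s')|$ is $|s-s'|$.
By Jensen's inequality and $\tau(h)/h\leq\tau'(0)$, the mean of the right-hand side is at most $J(u;A)$.
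\end{proof}

\begin{lemma}[Polygonal approximation]\label{lem:poly}
Let $D\subset\R^2$ be bounded, open and convex, $u\in\BV(D)$ with $J(u;D)<\infty$, and $\varepsilon>0$.
There is a polygonal $\tilde u$ with
\[
J(\tilde u;D)+\int_{\partial D}\tau(|\tilde u-u|)\,\d\hd^1\leq J(u;D)+\varepsilon.
\]
\end{lemma}
\begin{proof}
By subadditivity of $\tau$ we may modify $u$ in several steps, each satisfying this estimate with an arbitrarily small error.
Truncation at a large height does not increase $J$, and its boundary term tends to zero by dominated convergence.
So let $u$ be bounded.

Next we make $u$ finitely valued.
If $\tau(0+)=0$, use Lemma~\ref{lem:quant} with small $h$; the boundary term is at most $\tau(h)\hd^1(\partial D)$.
If $\tau(0+)>0$, then $\tau'(0)=\infty$, so $Du$ is concentrated on $S_u$ and $\hd^1(S_u)<\infty$.
By \cite[Thm.\,4.23]{AFP}, $u$ is constant on the sets $E_1,E_2,\ldots$ of a partition of $D$ with summable perimeters.
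For $R_j=\bigcup_{i>j}E_i$ we thus have $\chi_{R_j}\to0$ in $\BV(D)$, and hence also in $L^1(\partial D)$.
Setting $u$ to zero on $R_j$ causes an error of at most
\[
\tau(2\|u\|_\infty)\Big(|D\chi_{R_j}|(D)+\int_{\partial D}\chi_{R_j}\,\d\hd^1\Big)\to0.
\]

Finally, let $u$ take values in a finite set $X$, and take $u_j$ from (P3).
Then $J(u_j;D)\to J(u;D)$ and $|Du_j|(D)\to|Du|(D)$.
The traces therefore converge in $L^1(\partial D)$ \cite[Thm.\,3.88]{AFP}.
This suffices, since $\tau(|s-s'|)\leq\mathrm{const}\,|s-s'|$ on $X^2$.
\end{proof}

The next proposition is where planarity enters.
Its combinatorial part adapts the argument of \cite{EMV} to edges that themselves carry sources and sinks.

\begin{proposition}[Schemes are nearly optimal]\label{prop:scheme}
For every $\F\in\A_\F$ with $\E(\F)<\infty$ and every $\varepsilon>0$ there is a scheme $T$ for $z_0$ with $C(T)\leq\E(\F)+\varepsilon$.
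\end{proposition}
\begin{proof}
\emph{Step 1: Reduction to a plane graph.}
Let $\F^0=\sum_{y\in Y}\mu(\{y\})\seg{y,x_0}$.
The divergence of $\F-\F^0$ is $\mu\restr\partial\Omega+\mu(Y)\delta_{x_0}$, which is the derivative of $u_0$ along $\partial\Omega$.
By (P2), $\F=\F^0+\F_u$ for some $u\in\BV(\Omega)$.
The lines through $x_0$ and the points of $Y$ cut $\Omega$ into finitely many convex open sets $D_j$.
By (P1),
\[
\E(\F)=\sum_jJ(u;D_j)+\int_\Sigma\tau(|f|)\,\d\hd^1,
\]
where $f$ is the density of $\F$ on $\Sigma=\bigcup_j\partial D_j$.
Replace $u$ on each $D_j$ by a polygonal $\tilde u$ from Lemma~\ref{lem:poly}.
At almost every point of $\Sigma$ this changes $f$ by at most the sum of the adjacent traces of $|\tilde u-u|$.
As $\tau$ is monotone and subadditive, we can achieve $\E(\F^0+\F_{\tilde u})\leq\E(\F)+\varepsilon$.
We denote this new admissible flux by $\F$ again.

Choose finitely many lines meeting $\Omega$, one of them through $x_0$, which cover the support of $\F\restr\Omega$.
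Together with $\partial\Omega$ they form a connected plane graph in $\overline\Omega$, whose vertices are all intersection points and the points of $Y$.
We have $\F=\sum_e\F^e$, where
\[
\F^e=w_e\seg{p,q}\quad\text{for an interior edge }e=[p,q],\qquad
\F^e=\Sw(I_e,s_e)\quad\text{for an edge }e\subset\partial\Omega.
\]
Here $w_e,s_e\in\R$, and $I_e$ is the closure of the preimage under $\gamma$ of the open arc $e$.
Call $e$ \emph{idle} if $w_e=0$ or $s_e\in g(I_e)$, respectively, and \emph{active} otherwise.
An idle boundary edge may still carry flux.

\emph{Step 2: Removal of cycles.}
Suppose that some active edges form a cycle.
Adding $\lambda\in\R$ times the unit circulation along it preserves the divergence and shifts the numbers $w_e,s_e$ on the cycle by $\pm\lambda$.
The set of $\lambda$ for which some edge of the cycle is idle is nonempty and compact.
Let $\Lambda$ be the closure of the component of its complement that contains $0$.
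On $\Lambda$, none of the affine functions $w_e\pm\lambda$ and $g(t)-s_e\pm\lambda$, $t\in I_e$, changes sign.
Hence the cost is concave and nonnegative on $\Lambda\neq\R$, and so it is minimal at a finite endpoint.
Passing to this endpoint reduces the number of active edges.
After finitely many repetitions the active edges form a forest, and the cost has not increased.
Extend this forest by idle edges to a spanning tree $\T$ with root $x_0$.

\emph{Step 3: Local schemes.}
For each idle boundary edge choose $t_e\in I_e$ with $g(t_e)=s_e$, and split $I_e$ at $t_e$.
For a boundary vertex $q\neq x_0$ let $I_q=[a,c]$ be the union of $\gamma^{-1}(q)$ with the adjacent parts of split intervals.
Pick $b\in\gamma^{-1}(q)$.
Create empty bundles at $\gamma(a)$ and $\gamma(c)$, sweep forward over $[a,b]$ and backward over $[b,c]$, and merge.
This is a scheme for $(q,a,c,\emptyset)$ with flux
\[
\F^q=\Sw([a,b],g(a))+\Sw([b,c],g(c))
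\]
and cost $\E(\F^q)$.
Because $g(t_e)=s_e$, the flux $\F^q$ is exactly the part of $\F$ on the adjacent pieces of idle edges.
The root receives in the same way two intervals $[0,c]$ and $[a,1]$, with one sweep each.
At an interior vertex $q$ we set $\F^q=0$ and use the creation of $(q,a,a,Y\cap\{q\})$, where $a$ is arbitrary.
Now
\begin{equation}\label{eq:decomp}
\F=\sum_q\F^q+\sum_{e\text{ active}}\F^e.
\end{equation}
The terms are mutually singular, so their costs add up to $\E(\F)$.
The intervals of the boundary vertices and of the active boundary edges tile $[0,1]$.

\emph{Step 4: Subtrees have labels.}
For $q\neq x_0$ let $\T_q$ be the subtree formed by $q$ and its descendants.
Number the boundary vertices counterclockwise as $x_0,q_1,\ldots,q_r$.
Those in $\T_q$ are consecutive.
Otherwise there would be $i<j<l$ with $q_i,q_l\in\T_q$ and $q_j\notin\T_q$.
The tree paths from $q_i$ to $q_l$ and from $q_j$ to $x_0$ would then be disjoint arcs in $\overline\Omega$ with interlaced endpoints on $\partial\Omega$, contradicting the Jordan curve theorem.

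An active edge between two vertices of $\T_q$ belongs to $\T_q$.
Hence the intervals of the boundary vertices and active boundary edges of $\T_q$ tile an interval $[a,b]$.
We set $\ell_q=(a,b,S)$, where $S$ is the set of points of $Y$ in $\T_q$.
If $\T_q$ has no boundary vertex, we set $\ell_q=(a,a,S)$, and the claim below is meant for every $a\in[0,1]$.

\emph{Step 5: Induction towards the root.}
Let $\F_q^\downarrow$ be the sum of those terms in \eqref{eq:decomp} that belong to $\T_q$.
We claim that $(q,\ell_q)$ has a scheme with flux $\F_q^\downarrow$ and cost $\E(\F_q^\downarrow)$.

Assume this for some $q$, and let $e$ be the edge to its parent $p$.
By \eqref{eq:balance},
\[
\dive(\F-\F_q^\downarrow)=\mu-\mu_{\ell_q}+m(\ell_q)\delta_q,
\]
and $\mu-\mu_{\ell_q}$ has no atom at $q$.
Among the remaining terms of \eqref{eq:decomp}, only $\F^e$ can have a divergence with an atom at $q$.
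Thus $m(\ell_q)=0$ if $e$ is idle, and $m(\ell_q)=(\dive\F^e)(\{q\})$ if $e$ is active.
We can therefore bring the bundle to $p$ as follows.
\begin{itemize}
\item If $e$ is idle, the move from $q$ to $p$ has flux zero.
\item If $e$ is active and interior, the move from $q$ to $p$ has flux $\F^e$.
\item Let $e\subset\partial\Omega$ be active with $I_e=[b,c]$ and $q=\gamma(b)$.
Then $q$ is the last boundary vertex of $\T_q$, so $\ell_q=(a,b,S)$ for some $a$ and $S$.
By \eqref{eq:sweep} we have $m(\ell_q)=g(b)-s_e$, that is, $s_e=g(a)-\mu(S)$.
The forward sweep over $I_e$ has flux $\F^e$.
\item Let $e\subset\partial\Omega$ be active with $I_e=[a,b]$ and $q=\gamma(b)$.
Likewise $\ell_q=(b,c,S)$ and $m(\ell_q)=s_e-g(b)$, that is, $s_e=g(c)+\mu(S)$.
The backward sweep over $I_e$ has flux $\F^e$.
\end{itemize}
Now suppose that the claim holds for all children of $p$, which is vacuous for a leaf.
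The bundles arriving from the children and the local bundle of $p$ have disjoint sets $S$, and their intervals tile that of $\ell_p$.
Bundles with a free parameter $a$ are placed at an endpoint of this interval.
Merging them in order proves the claim for $p$.
At the root the same construction gives a scheme for $z_0$ of cost $\E(\F)$.
\end{proof}

\subsection{Exactness and recovery of optimal fluxes}

The optimal potential will be the value function of the schemes.
To recover fluxes as well, we include a linear perturbation.
For $\psi\in C^0(\overline\Omega;\R^2)$ write $\langle\psi,\F\rangle=\int\psi\cdot\d\F$.

\begin{lemma}[Value function and weak duality]\label{lem:value}
Let $|\psi|\leq c_0$, and consider the condition
\begin{equation}\label{eq:sub}
BW(o)\leq\E(\F_o)-\langle\psi,\F_o\rangle\quad\text{for all operations }o,\text{ including moves.}
\end{equation}
\begin{enumerate}
\item The function $U_\psi(z)=\inf\{C(T)-\langle\psi,\F_T\rangle\,|\,T\text{ is a scheme for }z\}$ is bounded and Borel and satisfies \eqref{eq:sub}.
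\item If a bounded Borel function $W$ satisfies \eqref{eq:sub}, then $W(z_0)\leq\Rc(\sigma,\kappa)-\langle\psi,\F_{\sigma,\kappa}\rangle$ for all $(\sigma,\kappa)\in\A_\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By \eqref{eq:coercive} we have $U_\psi\geq0$.
Every state has a scheme with one sweep and at most $\#Y+1$ moves, so $U_\psi$ is bounded.
Appending $o$ to schemes for its inputs gives \eqref{eq:sub}.
If the tree and the types of the operations are fixed, the schemes form a compact parameter set.
On it the output is continuous and the perturbed cost is lower semi-continuous.
The infimum over these schemes is thus a lower semi-continuous function of $z$ with values in $[0,\infty]$.
As a countable infimum of such functions, $U_\psi$ is Borel.

2. For moves, \eqref{eq:sub} shows that $W(\cdot,\ell)$ has Lipschitz constant at most $2\tau(\bar m)$ and that
$|\nabla_xW(\cdot,\ell)+m(\ell)\psi|\leq\tau(|m(\ell)|)$ almost everywhere in $\Omega$, for every $\ell$.
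Take a probability density $\varrho\in C_0^\infty(\Omega)$ and set
\[
W^\varepsilon(x,\ell)=\int_\Omega W((1-\varepsilon)x+\varepsilon y,\ell)\varrho(y)\,\d y
=\int_\Omega\varepsilon^{-2}\varrho\Big(\frac{y-(1-\varepsilon)x}\varepsilon\Big)W(y,\ell)\,\d y.
\]
This is an integral of products $\varphi(x)h(\ell)$, so it satisfies \eqref{eq:constraint} by Fubini's theorem.
As $\varepsilon\to0$ we have $W^\varepsilon\to W$ and $|\nabla_xW^\varepsilon+m\psi|\leq\tau(|m|)+o(1)$ uniformly on $Z$, since $\psi$ is uniformly continuous.
Passing to the limit in \eqref{eq:constraint} gives
\[
W(z_0)\leq\int_Z\tau(|m|)\,\d|\sigma|-\int_Zm\psi\cdot\d\sigma+\int_\Ops\big(\E(\F_o)-\langle\psi,\F_o\rangle\big)\,\d\kappa.\qedhere
\]
\end{proof}

\begin{theorem}[Exactness of the lifting]\label{thm:exact}
Let $\Omega\subset\R^2$ be bounded, open and convex, let $\tau$ be a transportation cost, and let $\mu$ satisfy \eqref{eq:H}. Then
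\[
\min_{\F\in\A_\F}\E(\F)=\inf_{(\sigma,\kappa)\in\A_\sigma}\Rc(\sigma,\kappa)=\max_{W\in\W}W(z_0)<\infty.
\]
In particular, $\F\in\A_\F$ is optimal if and only if it has a subadditive calibration.
\end{theorem}
\begin{proof}
For $\psi=0$, condition \eqref{eq:sub} defines $\W$. Hence
\[
U_0(z_0)\leq\sup_{W\in\W}W(z_0)\leq\inf_{\A_\sigma}\Rc\leq U_0(z_0)
\]
by the two parts of Lemma~\ref{lem:value} and by Lemma~\ref{lem:basic}.
So $U_0$ is a maximizer.
Lemma~\ref{lem:basic} also gives $\inf_{\A_\F}\E\leq U_0(z_0)<\infty$, and Proposition~\ref{prop:scheme} gives the reverse inequality.
Finally, the fluxes of schemes with $C(T)\to U_0(z_0)$ are bounded by \eqref{eq:coercive}, and their weak-* cluster points minimize $\E$ by (P1).
\end{proof}

A convex problem cannot exclude averages of its solutions.
The next result shows that the projected fluxes produce nothing else.

\begin{theorem}[Recovery of optimal fluxes]\label{thm:recovery}
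Under the same assumptions let $(\sigma_j,\kappa_j)\in\A_\sigma$ be a minimizing sequence for $\Rc$.
The fluxes $\F_{\sigma_j,\kappa_j}\in\A_\F$ are bounded, and their weak-* cluster points lie in the weakly-* closed convex hull of $\argmin_{\A_\F}\E$.
If the optimal flux is unique, they converge to it weakly-*.
\end{theorem}
\begin{proof}
Boundedness follows from Lemma~\ref{lem:basic}.
Let $\F$ be a cluster point, $E=\min\E$, and $\psi$ continuous with $|\psi|\leq c_0$.
For $\varepsilon\in(0,1)$, Lemma~\ref{lem:value} gives $U_{\varepsilon\psi}(z_0)\leq E-\varepsilon\langle\psi,\F\rangle$.
Thus there are schemes $T_\varepsilon$ for $z_0$ with
\[
(1-\varepsilon)C(T_\varepsilon)\leq C(T_\varepsilon)-\varepsilon\langle\psi,\F_{T_\varepsilon}\rangle\leq E-\varepsilon\langle\psi,\F\rangle+\varepsilon^2.
\]
Since $C(T_\varepsilon)\geq E$, we obtain $\langle\psi,\F\rangle\leq\langle\psi,\F_{T_\varepsilon}\rangle+\varepsilon$ and $C(T_\varepsilon)\to E$ as $\varepsilon\to0$.
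A subsequence of $\F_{T_\varepsilon}$ therefore converges to an optimal flux $\F^*$ with $\langle\psi,\F\rangle\leq\langle\psi,\F^*\rangle$.
So no continuous $\psi$ strictly separates $\F$ from the optimal fluxes, and the Hahn--Banach theorem finishes the proof.
\end{proof}

\subsection{Finitely many sources and sinks on the boundary}

For point masses the sweeps can be dropped, and finitely many labels suffice.
Let $\mu$ be supported on $p_1,\ldots,p_N\in\partial\Omega$, numbered counterclockwise from $x_0$.
For $0\leq i<j\leq N$ put $m_{ij}=\mu(\{p_{i+1},\ldots,p_j\})$.

\begin{proposition}[Finite label set]\label{prop:finite}
In this situation
\[
\min_{\A_\F}\E=\min\sum_{i<j}\tau(|m_{ij}|)\|\sigma_{ij}\|=\max W_{0N}(x_0).
\]
The second minimum is over $\sigma_{ij}\in\M(\overline\Omega;\R^2)$ and $\kappa_{ijl}\in\M_+(\overline\Omega)$, $i<j<l$, with
\[
\dive\sigma_{ij}=\sum_{i<l<j}\kappa_{ilj}-\sum_{l>j}\kappa_{ijl}-\sum_{l<i}\kappa_{lij}+\chi_{\{j-i=1\}}\delta_{p_j}-\chi_{\{j-i=N\}}\delta_{x_0}.
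\]
The maximum is over functions $W_{ij}:\overline\Omega\to\R$ with
\[
\mathrm{Lip}\,W_{ij}\leq\tau(|m_{ij}|),\qquad W_{il}\leq W_{ij}+W_{jl},\qquad W_{j-1,j}(p_j)\leq0.
\]
For every minimizer, $\sum_{i<j}m_{ij}\sigma_{ij}$ lies in the weakly-* closed convex hull of the optimal fluxes.
\end{proposition}
\begin{proof}
Testing the constraints with $W_{ij}$ and summing gives $W_{0N}(x_0)\leq\sum\tau(|m_{ij}|)\|\sigma_{ij}\|$.
Let $U_{ij}(x)$ be the least cost of gathering $p_{i+1},\ldots,p_j$ at $x$ by straight moves and mergers of adjacent blocks.
It is attained, since successive moves can be combined and only finitely many tree shapes remain.
The $U_{ij}$ are admissible potentials, and an optimal tree gives admissible measures of cost at most $U_{0N}(x_0)$.
So both problems have the value $U_{0N}(x_0)$ and attain it.

In the proof of Proposition~\ref{prop:scheme} we may include all $p_j$ among the vertices.
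Then $g$ is constant on each $I_e$.
Hence idle edges carry no flux, and each sweep over an active edge carries a constant mass and may be replaced by a move along the chord.
This shows $U_{0N}(x_0)\leq\min\E$.

Conversely, choose $0=t_0<\dots<t_N=1$ with $\gamma^{-1}(p_j)\subset(t_{j-1},t_j)$.
The state $(p_j,t_{j-1},t_j,\emptyset)$ has a scheme of cost zero, built as in Step~3.
Place $\sigma_{ij}$ and $\kappa_{ijl}$ at the corresponding parameters $t_i,t_j,t_l$ and add these $N$ schemes.
This yields an element of $\A_\sigma$ with the same cost and with projected flux $\sum m_{ij}\sigma_{ij}$.
Theorems~\ref{thm:exact} and~\ref{thm:recovery} give the remaining claims.
\end{proof}

\section{The gap of the subgraph lifting}\label{sec:gap}

We return to \eqref{eq:old}.
Let $\mu$ be supported on $\partial\Omega$, and normalize $u_0$ from (P2) to have infimum $0$ and supremum $M$.
Write $1_u(x,s)=\chi_{\{u(x)>s\}}$.
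As in \cite{DW}, $\C$ consists of the functions $v:V\times\R\to[0,1]$ of bounded variation that equal $1$ for $s<0$, $0$ for $s>M$, and $1_{u_0}$ for $x\notin\overline\Omega$.
Their cost is
\[
\G(v)=\sup_{\phi\in\K}\int_{\overline\Omega\times[0,M]}\phi\cdot\d Dv,
\]
where $\K$ is the set of continuous fields $\phi=(\phi^x,\phi^s)$ with $\phi^s\geq0$, $|\phi^x|\leq\tau'(0)$, and $|\int_{s_1}^{s_2}\phi^x(x,s)\,\d s|\leq\tau(s_2-s_1)$ for all $x$ and $s_1<s_2$.

If $\tau$ is not linear, then $\tau(m)/m$ is nonincreasing and nonconstant, so $\tau(2m)<2\tau(m)$ for some $m>0$.
After rescaling mass and cost we may assume
\[
\tau(1)=1,\qquad\tau(2)=\eta\in[1,2).
\]
We keep this assumption until Theorem~\ref{thm:gap} and use only the grey values $X=\{0,1,2\}$, with the metric $d_{ij}=\tau(|i-j|)$.
We first construct generalized boundary data for which a nonbinary competitor is at least as good as every image.
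A perturbation then breaks the tie in its favour.

\subsection{Mixed boundary data}

Let $\Delta\subset\R^3$ be the probability simplex, with vertices $e_0,e_1,e_2$.
Rapidly oscillating boundary values are described by functions $\theta\in L^\infty(\partial\Omega;\Delta)$.
For $\rho\in L^\infty(\partial\Omega;\Delta)$ and $u\in\BV(\Omega;X)$ set
\[
d(\rho,\theta)=\int_{\partial\Omega}\sum_{i,j}d_{ij}\rho_i\theta_j\,\d\hd^1,\qquad
E_\theta(u)=J(u;\Omega)+d(e_u,\theta).
\]
For $\theta=e_{u_0}$ this is $\tilde\E(u)$.

\begin{lemma}[Lower semi-continuity]\label{lem:lsc}
Let $\Omega$ be a triangle, let $\theta^r\to\theta$ weakly-* in $L^\infty(\partial\Omega;\Delta)$, and let $u_r\to u$ in $L^1(\Omega)$ with $u_r,u\in\BV(\Omega;X)$.
Then $E_\theta(u)\leq\liminf_rE_{\theta^r}(u_r)$.
\end{lemma}
\begin{proof}
On $X$-valued functions, $J$ is the sum of the perimeters of the three phases with the positive weights $\eta/2$, $1-\eta/2$, $\eta/2$.
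Hence it is lower semi-continuous on open sets.
Let $\Gamma$ consist of one closed segment in the interior of each side.
For small $h$, the set $N_h=\{x-tn(x)\,|\,x\in\Gamma,\ 0<t\leq h\}$ consists of three disjoint rectangles in $\Omega$.
Slicing in the normal direction \cite[Thm.\,3.108]{AFP} and the triangle inequality for $d_{ij}$ give
\[
E_{\theta^r}(u_r)\geq J(u_r;\Omega\setminus N_h)+\frac1h\int_0^h\int_\Gamma\sum_j\theta^r_j(x)\,d_{u_r(x-tn),j}\,\d\hd^1(x)\,\d t.
\]
The last integral converges as $r\to\infty$, since one factor converges weakly-* and the other strongly in $L^1$.
Now let $h\to0$, which produces the trace of $u$, and let $\Gamma$ exhaust $\partial\Omega$.
\end{proof}

\subsection{A degenerate configuration on a triangle}

Since $1\leq\eta<2$, there is a nondegenerate triangle $A_0,A_1,A_2\in\R^2$ with $|A_i-A_j|=d_{ij}$.
Put its incentre at the origin, and write $0=\sum_i\omega_iA_i$ with $\omega_i>0$ and $\sum_i\omega_i=1$.
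Our domain is the triangle
\[
\Omega=\{x\in\R^2\,|\,A_i\cdot x<1-\omega_i\text{ for }i=0,1,2\}.
\]
On it we define
\[
\underline u(x)=\argmin_iA_i\cdot x,\qquad
\rho^*=\tfrac12(e_0+e_1+e_2-e_{\underline u}),\qquad
R_\theta=\tfrac12J(\underline u;\Omega)+d(\rho^*,\theta).
\]
Thus $\rho^*$ takes the three edge midpoints of $\Delta$ on three sectors around the origin.
Half-integral competitors of this kind are familiar from the multiway cut problem \cite{CKR}.

If $u_0:\partial\Omega\to X$ takes all three values, then $v^*(x,s)=\sum_i\rho_i^*(x)\chi_{\{i>s\}}$, $x\in\Omega$, defines an element of $\C$ with
\begin{equation}\label{eq:upper}
\G(v^*)\leq R_{\theta}\qquad\text{for }\theta=e_{u_0}.
\end{equation}
Indeed, $\phi^s$ contributes nothing positive because $v^*$ is nonincreasing in $s$.
Between the sectors $i$ and $j$ the jump of $v^*$ is $\pm\frac12(\chi_{\{i>s\}}-\chi_{\{j>s\}})$, which contributes at most $\frac12d_{ij}$ per unit length.
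On $\partial\Omega$ the jump is $\sum_i\rho_i^*(\chi_{\{u_0>s\}}-\chi_{\{i>s\}})$, which contributes at most $\sum_i\rho_i^*d_{i,u_0}$.

\begin{lemma}[A tie and a separating functional]\label{lem:tie}
There are $\theta^0\in L^\infty(\partial\Omega;\Delta)$ with components bounded away from zero and a bounded linear functional $\Phi$ on $L^1(\partial\Omega;\R^3)$ such that
\begin{enumerate}
\item $E_{\theta^0}(u)\geq R_{\theta^0}$ for all $u\in\BV(\Omega;X)$;
\item $\Phi(e_u)\geq0$ whenever equality holds, whereas $\Phi(\rho^*)=-\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The $j$th side of $\Omega$ has normal $n_j=A_j/|A_j|$, which is the direction of the angle bisector at $A_j$.
Hence $(A_j-A_i)\cdot n_j=\lambda_jd_{ij}$ for all $i$, where $\lambda_j\in(0,1)$ is the cosine of half the angle at $A_j$.
The vector $\bar\theta=(1,2-\eta,1)/(4-\eta)\in\Delta$ has positive entries and satisfies $\sum_ld_{il}\bar\theta_l=2/(4-\eta)$ for every $i$.
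Set $\theta^0=\lambda_je_j+(1-\lambda_j)\bar\theta$ on the $j$th side.
Then $\sum_ld_{il}\theta^0_l+A_i\cdot n$ does not depend on $i$.
With $A_\rho=\sum_i\rho_iA_i$, there is thus a constant $\beta$ such that
\[
d(\rho,\theta^0)=\beta-\int_{\partial\Omega}A_\rho\cdot n\,\d\hd^1\qquad\text{for all }\rho\in L^\infty(\partial\Omega;\Delta).
\]
The divergence theorem for $x\mapsto A_{u(x)}$ gives
\begin{equation}\label{eq:paired}
E_{\theta^0}(u)-\beta=\int_{S_u}\big(|A_{u^+}-A_{u^-}|-(A_{u^+}-A_{u^-})\cdot\nu_u\big)\,\d\hd^1\geq0.
\end{equation}
The field $A_{\rho^*}$ is the gradient of the convex function
$\Psi^*(x)=\frac12(\sum_iA_i\cdot x-\min_iA_i\cdot x)$.
Its jumps have length $\frac12d_{ij}$ and point in the normal direction, so the same calculation gives $R_{\theta^0}=\beta$.

2. If equality holds in \eqref{eq:paired}, the derivative of $A_u$ is a symmetric positive semidefinite measure.
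Hence $A_u=\nabla\Psi$ for a convex $\Psi$.
As the supremum of its tangent planes, it has the form
\[
\Psi(x)=\max_i(A_i\cdot x+b_i),
\]
with $b_i$ very negative for absent phases (this observation also appears in \cite[Lem.\,4.9]{GB}).
We use this formula on all of $\R^2$.

Define $p_j\in\R^2$ by $A_i\cdot p_j=\delta_{ij}-\omega_j$ for $i=0,1,2$.
These equations are consistent with $\sum_i\omega_iA_i=0$, and $p_j$ lies on the $j$th side of $\Omega$.
The point $-p_j$ lies in the interior of the cone $\{\underline u=j\}\subset\R^2$.
Let $\Gamma_j$ be the part of $\partial\Omega$ in this cone.
For $\rho\in L^1(\partial\Omega;\R^3)$ and $x\in\partial\Omega$, let $\Psi_\rho(x)$ be the integral of $A_\rho\cdot n^\perp$ along $\partial\Omega$, taken counterclockwise from a fixed corner to $x$. Put
\[
\Phi(\rho)=\sum_j\Big(\Psi_\rho(p_j)-\frac1{\hd^1(\Gamma_j)}\int_{\Gamma_j}\big(\Psi_\rho(x)+A_\rho(x)\cdot(-p_j-x)\big)\,\d\hd^1(x)\Big).
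\]
This is a bounded linear functional, and adding a constant to $\Psi_\rho$ does not change it.

For $\rho=e_u$ the function $\Psi_\rho-\Psi$ is constant on $\partial\Omega$, and $A_\rho(x)$ is a subgradient of $\Psi$ at $x$. Thus
\[
\Phi(e_u)\geq\sum_j\big(\Psi(p_j)-\Psi(-p_j)\big)
=\sum_j\Big(\max_i(b_i+\delta_{ij})-\max_i(b_i-\delta_{ij})\Big)-2.
\]
Let $t$ be the minimum of $1$ and the difference between the two largest $b_i$.
The summands belonging to the largest and the second largest $b_j$ equal $1+t$ and $1-t$, and the third is nonnegative.
Hence $\Phi(e_u)\geq0$.

Since $\Psi^*$ is linear on each cone $\{\underline u=j\}$, the subgradient inequality is an equality for $\rho^*$. Therefore
\[
\Phi(\rho^*)=\sum_j\big(\Psi^*(p_j)-\Psi^*(-p_j)\big)=\sum_j\big((\tfrac12-\omega_j)-\omega_j\big)=-\tfrac12.\qedhere
\]
\end{proof}

\subsection{Characterization of tightness}

\begin{theorem}[Tightness only for linear costs]\label{thm:gap}
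Let $\tau$ be a transportation cost.
The equality $\min_{\A_\F}\E=\min_\C\G$ holds for all bounded convex domains and all $\mu$ on their boundary if and only if $\tau$ is linear.
If $\tau(2m)<2\tau(m)$, it fails for finitely many sources and sinks of mass $m$ or $2m$ on the boundary of some triangle.
\end{theorem}
\begin{proof}
Let $\tau(m)=\alpha m$ and $v\in\C$.
Then $u=\int_0^Mv(\cdot,s)\,\d s$ is an admissible image.
The fields $(\psi(x),0)$ with $|\psi|\leq\alpha$ show $\G(v)\geq\alpha|Du|(\overline\Omega)=\tilde\E(u)$, so \eqref{eq:old} is an equality.

Otherwise we use the configuration above.
Represent $\Phi$ by a function $f\in L^\infty(\partial\Omega;\R^3)$.
For $0\neq\zeta\in\R^3$ with $\sum_j\zeta_j=0$ we have
\[
\sum_{i,j}d_{ij}\zeta_i\zeta_j=-\eta\zeta_0^2-(2-\eta)\zeta_1^2-\eta\zeta_2^2<0.
\]
So $(d_{ij})$ maps the vectors of sum zero bijectively onto $\R^3/\R(1,1,1)$.
Hence there is $\zeta\in L^\infty(\partial\Omega;\R^3)$ with $\sum_j\zeta_j=0$ such that $\sum_jd_{ij}\zeta_j-f_i$ does not depend on $i$.
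For $0\leq\delta\leq\delta_0$ and $\delta_0>0$ small, $\theta^\delta=\theta^0+\delta\zeta$ takes values in $\Delta$ and has positive components. Moreover,
\[
H_\delta(u):=E_{\theta^\delta}(u)-R_{\theta^\delta}=H_0(u)+\delta\big(\Phi(e_u)+\tfrac12\big),\qquad H_0\geq0.
\]

We claim that $H_\delta\geq\delta/4$ on $\BV(\Omega;X)$ for some $\delta\in(0,\delta_0]$.
If not, there are $\delta_r\to0$ and $u_r$ with $H_{\delta_r}(u_r)<\delta_r/4$.
Then $\Phi(e_{u_r})<-\frac14$, and $H_0(u_r)\to0$ because $\Phi(e_{u_r})$ is bounded.
The $u_r$ are bounded in $\BV$, so a subsequence converges in $L^1$ to some $u\in\BV(\Omega;X)$.
Lemma~\ref{lem:lsc} gives $H_0(u)=0$, and hence $\Phi(e_u)\geq0$ by Lemma~\ref{lem:tie}.
Applying Lemma~\ref{lem:lsc} with $\theta^{\delta_0}$ yields the contradiction
\[
\delta_0/2\leq H_{\delta_0}(u)\leq\liminf_rH_{\delta_0}(u_r)\leq\delta_0/4.
\]

Fix such a $\delta$ and write $\theta=\theta^\delta$.
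Divide $\partial\Omega$ into $r$ arcs of equal length, and divide each arc $\Gamma$ into three subarcs of lengths $\int_\Gamma\theta_j\,\d\hd^1$.
Let $u_0^r$ equal $j$ on the $j$th subarc.
Then $e_{u_0^r}\to\theta$ weakly-*, and the derivative $\mu^r$ of $u_0^r$ consists of finitely many atoms of mass $\pm1$ or $\pm2$.
For these data $\tilde\E$ has an $X$-valued minimizer $u_r$.
To see this, truncate a minimizer to $[0,2]$ and apply Lemma~\ref{lem:quant} with $D=V$, $A=\overline\Omega$ and $h=1$, which leaves integer values unchanged.
The $u_r$ are bounded in $\BV$.
By compactness, Lemma~\ref{lem:lsc} and \eqref{eq:upper}, the two problems with data $\mu^r$ satisfy
\[
\liminf_{r\to\infty}\,\min\E\ \geq\ \inf E_\theta\ \geq\ R_\theta+\frac\delta4,\qquad
\limsup_{r\to\infty}\,\min\G\ \leq\ R_\theta.
\]
Hence there is a gap for all large $r$.
\end{proof}

\section{Discussion}

For sources and sinks on the boundary of a convex planar domain, branched transport has an exact convex formulation, but for nonlinear costs the subgraph lifting does not always provide it.
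The competitor $v^*$ shows what goes wrong.
Away from the origin it is locally an average of two images with the right cost, but these decompositions do not fit together around the origin.
The arc labels record which part of the data each bundle has collected, and this rules out such configurations.

The price is one more dimension.
For $Y=\emptyset$ the potentials live on a four-dimensional set, as do the nonlocal constraints in $\K$, and the subadditivity constraints are indexed by a five-dimensional one.
We have not studied discretizations, and for general boundary measures we do not claim that the infimum of $\Rc$ is attained.
Finally, the triangle in Theorem~\ref{thm:gap} depends on $\tau(2m)/\tau(m)$, and the proof quantifies neither the gap nor the number of sources and sinks.
We do not know whether every nonlinear cost has a gap on a prescribed domain such as the disk.

\end{document}
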